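# Anchor-Mimic: A Black-Box Reduction from Expert-Guided Transfer to Linear Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has studied experts in many tasks ought to learn a new task quickly without one. We prove such a guarantee for agents that place a linear head on a learned representation. Let $\Phi$ be a finite class of $d$-dimensional, finite-precision representations. Take any reinforcement learning algorithm that reads features only at visited states and succeeds whenever the expert's outputs are linear in those features. Our method, "Anchor-Mimic", queries experts in $O(\log|\Phi|/\delta)$ source tasks. It then runs the given algorithm on a new task from the same distribution, without an expert, in dimension $\tilde O(d/\delta)$ plus the number of expert outputs. For every $\phi\in\Phi$, the tasks whose experts are linear in $\phi$ contribute at most $3\delta$ of additional expected loss. The reduction needs no assumption on dynamics, coverage or task diversity, and the remaining tasks may be arbitrary. The guarantee concerns samples, and pretraining is not computationally efficient in general.

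We also show that the choice of regression target is decisive. With two actions, deterministic transitions and random rewards, exactly linear optimal Q-values give transfer with polynomially many samples. A representation that exactly reproduces the Boltzmann policies of those Q-values can leave the new task exponentially hard.

## 1 Introduction

Deep reinforcement learning can master a game from its pixels (Mnih et al., 2015), but it pays for a new representation in every game. Actor-Mimic (Parisotto et al., 2016) was designed to spread this cost. One network is trained to reproduce several experts, through either their Boltzmann policies or their hidden features as well. The network is then reused in a game that has no expert. This accelerated learning in some Atari games and slowed it in another. The accompanying theory concerns imitation with fixed features, and does not say when transfer should work.

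The difficulty is that a reinforcement learner chooses its own inputs, and uses its features to choose them. A representation can fit almost every state and still lead the learner to the few states where it is wrong. Guarantees for learning from a linear optimal value function need the features to be right everywhere, and finding such features can take exponentially many expert queries. Existing guarantees for transferring nonlinear representations avoid the problem by assuming low-rank dynamics, together with reachability and a linear relation between tasks (Cheng et al., 2022; Agarwal et al., 2023).

This paper gives a reduction that needs none of these assumptions. We keep a distribution over representations, and describe each state by its linear relation to a short list of anchor states. These relations can be pooled across representations that use unrelated coordinates. The result is a single low-dimensional feature map. Any error that the learner meets in this map is strong evidence against most of the distribution.

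For a finite class $\Phi$ of finite-precision representations, this lets any learner with local access to linear features work without knowing the representation (Theorem 1). Its cost in the target task does not depend on $|\Phi|$, and unrelated source tasks do not weaken the guarantee. With optimal experts and exactly linear values, we obtain polynomial transfer in three settings where learning without source experts is exponentially hard (Corollary 1 and Proposition 2).

We then compare the two Actor-Mimic objectives. In two-action tasks with deterministic transitions and random rewards, a perfect linear feature regression is enough for polynomial learning, and a perfect policy regression is not (Theorem 2).

## 2 Background: Reinforcement Learning with Linear Features

A task $M$ is a finite Markov decision process with $A$ actions, horizon $H$ and a fixed initial state. Its states belong to a common countable set and record the time step. Different tasks need not share any state. Rewards are nonnegative and sum to at most 1 in an episode. We write $Q^*$ and $V^*$ for the optimal value functions, and $v_M^*$ for the optimal value of the initial state.

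Each task comes with a *guidance function* $g_M$ from its states to $[-1,1]^K$. This is the output of its expert, for example $g_M(s)=Q^*(s,\cdot)$. In a source task, the agent may ask for $g_M(s)$ at states it has visited. In the target task, it may not.

A *base learner* $\mathsf L$ of dimension $m$ interacts with a task and may request a feature vector $\psi(s)\in[-1,1]^m$ at any state it has visited. It never sees the guidance. It finishes by playing a test episode. If the environment allows resets to visited states, the learner may use them, including for planning during the test episode. On every input it uses at most $T$ transitions and $T$ feature requests.

We call $\mathsf L$ *$(\eta,\varepsilon)$-correct on $M$* if its expected test return is at least $v_M^*-\varepsilon$ for every feature map $\psi$ that satisfies

$$\max_s\|g_M(s)-W\psi(s)\|_\infty\le\eta\quad\text{for some }W\in[-1,1]^{K\times m}.\tag{1}$$

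Nothing is required when (1) fails. We allow $\eta=0$, so the learner need not be robust to any error.

## 3 Anchor-Mimic

### 3.1 Regression Objectives

Let $\Phi$ be a finite class of maps from states to $\{-R,\dots,R\}^d$. Integer outputs model a feature layer of finite precision, and $R$ will enter only through its logarithm. For a network with $P$ weights of $b$ bits each, $\log_2|\Phi|\le Pb$.

Fix a tolerance $\zeta\ge0$. A map $\phi$ *fits* a real function $f$ on a set $Z$ if some $\theta\in\mathbb R^d$ satisfies $|f(s)-\langle\theta,\phi(s)\rangle|\le\zeta$ for all $s\in Z$. It fits a vector-valued function if it fits each coordinate. It *realizes* a task $M$ if it fits $g_M$ on all states of $M$.

Both Actor-Mimic objectives have this form. Suppose that the expert computes $Q^*$ as a linear function of its last hidden layer.

- **Policy regression.** A linear softmax head on $\phi$ can equal the Boltzmann policy of $Q^*$ exactly when the differences $Q^*(s,a)-Q^*(s,a')$ are linear in $\phi(s)$.
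- **Feature regression.** If a linear map of $\phi(s)$ reproduces the expert's last hidden layer, then $Q^*(s,\cdot)$ itself is linear in $\phi(s)$.

One might try to find a map that realizes the source tasks and hand it to $\mathsf L$. This can take exponentially many queries. Let the first $n$ binary actions choose a room. A final action 0 is rewarded in every room except $u^*$, where action 1 is rewarded instead. Let $\phi_u$ list the Q-values under the hypothesis $u^*=u$, with one more coordinate that marks the path to room $u$. A wrong map $\phi_u$ errs only in rooms $u$ and $u^*$, so finding the right one takes order $2^n$ queries. Yet its last coordinate can lead a learner directly to one of its errors.

### 3.2 Anchor Features

Let $p$ be a distribution on $\Phi$ and let $\alpha\in(0,1/2]$. A real function is *popular* on a set $Z$ if the maps that fit it on $Z$ have $p$-mass at least $\alpha$.

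Let $D$ be the smallest positive even integer such that

$$2^{D/2}>(DR+1)^{kd},\qquad k=\lceil\alpha^{-1}\ln(2D)\rceil.\tag{2}$$

Then $D=O\big((d/\alpha)\log^2(dR/\alpha)\big)$. Set $\eta=D\zeta$.

Given a list of anchor states $C=(c_1,\dots,c_\ell)$, we call a state $s$ *covered* if there is a vector $w\in[-1,1]^\ell$ with

$$\Big|f(s)-\sum_{j=1}^{\ell}w_jf(c_j)\Big|\le\eta\quad\text{for every }f\text{ that is popular on }C\cup\{s\}.\tag{3}$$

Choose one such vector by a fixed rule and call it $w_C(s)$. It is computed without any guidance. The *anchor feature* $\psi_C(s)$ is $w_C(s)$ padded with zeros to dimension $D+K$. Lemma 1 will show that our lists always have $\ell<D$.

### 3.3 Acting in a New Task

Fix $\delta\in(0,1)$ and a base learner $\mathsf L$ of dimension $D+K$. The procedure $\mathrm{Act}(p)$ is as follows.

1. Start with an empty anchor list $C$, and draw $J$ uniformly from $\{1,\dots,\lceil D/\delta\rceil\}$.
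2. Run $\mathsf L$ from scratch $J$ times, answering its feature requests with $\psi_C$. If it requests an uncovered state, abort that run and append the state to $C$.
3. Take the test episode of run $J$ as the agent's test episode. If run $J$ is aborted, complete the episode arbitrarily.

The procedure uses $O(TD/\delta)$ transitions and no expert. It needs resets only if $\mathsf L$ does.

### 3.4 Transferring Knowledge: Anchor-Mimic as Pretraining

Give every $\phi\in\Phi$ weight 1. For each source task $M_i$, $i=1,\dots,N$, do the following.

1. Normalize the weights to a distribution $p_i$ and run $\mathrm{Act}(p_i)$ in $M_i$.
2. Let $C$ be the anchor list at the start of run $J$. Ask the expert for guidance at the anchors and at the covered states requested in run $J$.
3. Call such a state $s$ a *mismatch* if
$$\Big\|g_{M_i}(s)-\sum_j w_C(s)_j\,g_{M_i}(c_j)\Big\|_\infty>\eta.\tag{4}$$
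If there is a mismatch, take the first one, $s$, and double the weight of every map that fits $g_{M_i}$ on $C\cup\{s\}$.

In the target task, run $\mathrm{Act}(p_I)$ with $I$ uniform in $\{1,\dots,N\}$. Each expert answers at most $T+D$ queries.

## 4 Transfer Properties of Anchor-Mimic

### 4.1 Fixed Weights

The first property is that pooling representations costs little dimension, however many there are and however the states are chosen.

**Lemma 1.** *For every distribution $p$, a sequence of states in which no state is covered by its predecessors has length less than $D$.*

The proof is in Appendix A. It does not assume that any member of $\Phi$ realizes the task.

### 4.2 Adaptive Weights

Fix $\varepsilon\ge0$. Let $\mathcal G_\phi$ be the set of tasks that $\phi$ realizes and on which $\mathsf L$ is $(D\zeta,\varepsilon)$-correct. Let $\mathrm{loss}(M)$ be $v_M^*$ minus the agent's test return in $M$.

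**Theorem 1.** *Let $\Phi$ be a finite class of maps into $\{-R,\dots,R\}^d$, let $\alpha=\delta/2$, and let $\mathsf L$ be any base learner of dimension $D+K$. For every sequence of source tasks and every $\phi\in\Phi$,*

$$\mathbb E\sum_{i=1}^N\mathrm{loss}(M_i)\,\mathbf 1\{M_i\in\mathcal G_\phi\}\le(\varepsilon+2\delta)N+\log_2|\Phi|.\tag{5}$$

*Each task may depend on the interaction with the earlier ones. If the source tasks and the target $M$ are drawn independently from one arbitrary distribution, and $N\ge\log_2|\Phi|/\delta$, then for every $\phi\in\Phi$,*

$$\mathbb E\big[\mathrm{loss}(M)\,\mathbf 1\{M\in\mathcal G_\phi\}\big]\le\varepsilon+3\delta.\tag{6}$$

*If one member of $\Phi$ realizes all tasks, we may instead take $\alpha=1/2$ and, at each mismatch, delete the maps that do not fit. Both bounds then hold for that member, with $D=O(d\log^2(2dR))$.*

The proof is in Appendix A. The number of source tasks does not depend on the cost of the base learner. Tasks outside $\mathcal G_\phi$ are unrestricted and may form a majority. The agent is not told which tasks are related.

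The theorem has no analogue for arbitrary shared knowledge in place of a representation. Suppose that each of $2^n$ rooms has a random $n$-bit password worth reward 1, and a sign showing a random $n$-bit string. In one room $u^*$, the same in every task, the sign shows the password. Elsewhere the two are independent. Knowing $u^*$ makes every task trivial. But all rooms have optimal value 1, so the expert's Q-values give no direction, and finding $u^*$ takes order $2^n$ visits.

### 4.3 Performance Guarantee

Published base learners turn Theorem 1 into end-to-end results.

**Corollary 1.** *Let $\zeta=0$, and draw the source and target tasks independently from one distribution. In each setting below, $O(1+\log|\Phi|/\varepsilon)$ source tasks suffice to ensure*

$$\mathbb E\big[\mathrm{loss}(M)\,\mathbf 1\{\phi\text{ realizes }M\}\big]\le\varepsilon\quad\text{for every }\phi\in\Phi.$$

| | Guidance | Tasks | Resets | Transitions per task |
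|---|---|---|---|---|
| (a) | $Q^*$ | deterministic transitions and rewards | not needed | $\mathrm{poly}(d,\log R,H,A,1/\varepsilon)$ |
| (b) | $Q^*$ | deterministic transitions, random rewards | not needed | $\mathrm{poly}(d,\log R,H,1/\varepsilon)$ for fixed $A$ |
| (c) | $V^*$ | arbitrary | to visited states | $\mathrm{poly}(d,\log R,H,1/\varepsilon)$ for fixed $A$ |

Definition (3) refers to all of $\Phi$. It can be replaced by sampling, so that the object passed to the target task is one wide network made of members of $\Phi$.

**Proposition 1.** *Let $\alpha=\delta/2$. Let $D$ be even, let $T$ be the budget of a base learner of dimension $D+K$, and put $U=T\lceil D/\delta\rceil$. Suppose that positive integers $k,r$ satisfy*

$$2^{D/2}>(DR+1)^{kd},\qquad U\,(2^{-r}+re^{-\alpha k})\le\delta.$$

*Then a variant of Anchor-Mimic satisfies (6), under the same hypotheses, with $5\delta$ in place of $3\delta$. Its pretraining outputs a list of $Urk$ members of $\Phi$. It answers a feature request by solving at most $r$ linear programs, each with $kd$ equations and fewer than $D$ variables.*

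When $T$ is polynomial in the dimension, these conditions can be met with $D=\tilde O(d/\delta)$. The computational overhead in the target task is then polynomial, given the ability to evaluate the listed maps. Both results are proved in Appendix B.

## 5 Lower Bounds

### 5.1 Source Tasks

The source experts in Corollary 1 are necessary, and the bound on their number is optimal up to a factor $O(H)$. We count the test episode among an agent's transitions.

**Proposition 2.** *Let $H\ge2$, $q\ge1$ and $0<\varepsilon\le1/8$. There is a class with $d=2$, $R=1$ and $\log_2|\Phi|=qH$ for which the following statements hold. In each, all tasks have two actions and deterministic transitions and rewards, and one member of $\Phi$ realizes $Q^*$ exactly in all of them.*

1. *Every agent with no experts and at most $2^{H-2}$ transitions in total has expected target loss at least $3/4$ on some task distribution.*
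2. *Every agent with at most $\log_2|\Phi|/(16\varepsilon H)$ source tasks and at most $2^{H-2}$ target transitions has expected target loss at least $3\varepsilon$ on some task distribution. This holds even if the source tasks are revealed completely.*

The proof is in Appendix C.

### 5.2 Policy Regression

By Corollary 1(b), the values recovered by feature regression support transfer in deterministic games with noisy scores. The next theorem shows that the Boltzmann policy does not, even when the representation is known in advance.

**Theorem 2.** *Let $n$ be a positive multiple of 5. There are tasks $M_x$, $x\in\{\pm1\}^n$, with two actions, horizon $H=3n^2+n$, the same known deterministic transitions and a Bernoulli terminal reward. There is also one known feature map $\phi$, of dimension $d\le n^9$ and with $\log R=O(n)$, such that:*

1. *In every task, $Q^*(s,1)-Q^*(s,0)$ is exactly linear in $\phi(s)$. A linear softmax head on $\phi$ therefore reproduces the Boltzmann policy of $Q^*$ at every state, at any given temperature.*
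2. *For uniform $x$, every agent that uses at most $e^{n/50}/(4n)$ transitions of $M_x$ has expected loss at least $1/11$. This holds even if it may reset to any state.*

The required number of samples is thus $\exp\big(\Omega(\min\{d^{1/9},H^{1/2}\})\big)$. Source tasks with independent uniform $x$ carry no information about the target, so no amount of pretraining helps. The proof is in Appendix D.

The two objectives can also be compared on a single instance. Draw one uniform key $\kappa\in\{\pm1\}^n$, and tag every state of $M_x$ with the coordinatewise product of $x$ and $\kappa$. Let $\Phi$ contain the map $\phi$ of Theorem 2. For each possible key, add the map that decodes the tag and outputs the corresponding Q-values, scaled to integers and padded to dimension $d$.

With value guidance, Corollary 1(b) gives transfer with $\mathrm{poly}(n,1/\varepsilon)$ samples. The map $\phi$ is a global minimizer of the policy regression loss. An agent that keeps only $\phi$ from pretraining sees a tag that is independent of $x$, so the lower bound applies to it.

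## 6 Related Work

The closest guarantees concern representation transfer in low-rank MDPs. Cheng et al. (2022) and Agarwal et al. (2023) assume that all transition kernels factor through a shared representation, that the target is a linear combination of the sources, and that the sources satisfy reachability conditions. They need no experts and cover every target with the stated relation. Theorem 1 uses experts and averages over the target, but assumes no structure on the dynamics. It therefore reaches problems in which a single task with an unknown representation is exponentially hard.

Duong et al. (2024, 2026) remove task diversity for linear bandits whose parameters lie in a shared subspace, by reductions to online subspace selection. Baxter (2000) treats supervised transfer over a task distribution, and Alquier et al. (2017) use exponential weights over representations. In these supervised settings, the inputs do not depend on the representation being tested. Arora et al. (2020) transfer representations between imitation problems, and Amortila et al. (2022) combine linear values with a few expert queries. Both need an expert in the task being solved.

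Several ingredients of Anchor-Mimic are borrowed. Labelling the states that the learner visits is the idea of DAgger (Ross et al., 2011). Describing inputs relative to anchors appears in barycentric spanners (Awerbuch and Kleinberg, 2008) and relative representations (Moschella et al., 2023). Lemma 1 is a bound of eluder type (Russo and Van Roy, 2013), and ends with the classical count of distinct subset sums. Helly-type arguments have been used for online aggregation by Hanneke et al. (2021). The doubling and halving updates come from Littlestone (1988).

Du et al. (2020) give exponential lower bounds when the optimal action is a linear threshold function of the features. Theorem 2 grants the sizes of the action gaps as well. Its geometrically shrinking rounds come from Weisz et al. (2021a, 2022). Polynomial features of a hidden bit string are used by Weisz et al. (2022) and Kane et al. (2022). The statistical lower bounds of Weisz et al. use a growing number of actions, and with two actions and deterministic transitions a linear $Q^*$ is learnable. Theorem 2 concerns the Boltzmann policy of the unregularized $Q^*$, as in Actor-Mimic. For linear KL-regularized optimal values, Foster et al. (2025) give a positive result with resets.

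## 7 Discussion

We have reduced expert-guided transfer to reinforcement learning with known linear features. The reduction never identifies a correct representation. It combines many imperfect ones through their relations to common anchors, and trains them on the states that the downstream learner visits. Whether the resulting problem is easy depends on the regression target, and values can be exponentially more useful than policies.

The guarantees concern frozen features and hold on average over the target task. They do not analyse the fine-tuning used in Actor-Mimic. Corollary 1 assumes exact linearity, while Theorem 1 allows error $\zeta$ whenever the base learner tolerates $D\zeta$. Pretraining requires sampling from a weighted class of networks. Whether an ordinary regression oracle can replace this step for every base learner remains open.

## Appendix A: Proof of Theorem 1

A *group* is a tuple of $k$ maps from $\Phi$, and a random group consists of $k$ independent draws from $p$. We write $\boldsymbol\phi(s)\in\{-R,\dots,R\}^{kd}$ for the concatenated features of a group. In a sequence $c_1,c_2,\dots$, the index $t$ is *new* for a group if $\boldsymbol\phi(c_t)$ is not a combination of $\boldsymbol\phi(c_1),\dots,\boldsymbol\phi(c_{t-1})$ with coefficients in $[-1,1]$.

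**Lemma 2.** *Let $D$ be even with $2^{D/2}>(DR+1)^{kd}$. There is no sequence of length $D$ in which every index is new for a random group with probability at least $1/2$.*

*Proof.* Otherwise, by averaging, some group has $D/2$ new indices. Consider the $2^{D/2}$ subset sums of the corresponding vectors. They are integer vectors with entries in $[-DR/2,DR/2]$, so they take at most $(DR+1)^{kd}$ values. Two different subsets therefore have the same sum. Let $t$ be the largest index in their symmetric difference. Then $\boldsymbol\phi(c_t)$ is a combination of earlier vectors with coefficients in $\{-1,0,1\}$, so $t$ is not new, a contradiction. ∎

*Proof of Lemma 1.* Suppose that $c_1,\dots,c_D$ is such a sequence, and fix $t\le D$. Each function $f$ that is popular on $\{c_1,\dots,c_t\}$ defines a compact convex set

$$B_f=\Big\{w\in[-1,1]^{t-1}:\Big|f(c_t)-\sum_{j<t}w_jf(c_j)\Big|\le\eta\Big\}.$$

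Since $c_t$ is not covered, these sets have empty intersection. By Helly's theorem in $\mathbb R^{t-1}$, there is a family $\mathcal F$ of at most $t$ popular functions with $\bigcap_{f\in\mathcal F}B_f=\emptyset$. For $t=1$ this is immediate.

With probability at least $1-t(1-\alpha)^k\ge1/2$, a random group contains, for each $f\in\mathcal F$, a map that fits $f$ on $\{c_1,\dots,c_t\}$. We claim that $t$ is new for every such group.

Otherwise $\boldsymbol\phi(c_t)=\sum_{j<t}w_j\boldsymbol\phi(c_j)$ for some $w\in[-1,1]^{t-1}$. This relation holds for each map in the group, and hence for every linear function of that map. It follows that

$$\Big|f(c_t)-\sum_{j<t}w_jf(c_j)\Big|\le t\zeta\le\eta\quad\text{for all }f\in\mathcal F.\tag{7}$$

So $w\in\bigcap_{f\in\mathcal F}B_f$, which is impossible. Every index is therefore new with probability at least $1/2$, contradicting Lemma 2. ∎

**Lemma 3.** *If $\mathsf L$ is $(\eta,\varepsilon)$-correct on $M$, then for every $p$ the procedure $\mathrm{Act}(p)$ satisfies*

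$$\mathbb E\,\mathrm{loss}(M)\le\varepsilon+\delta+\Pr(\text{run }J\text{ meets a mismatch}).$$

*Proof.* Imagine carrying out all $\lceil D/\delta\rceil$ runs, independently of $J$. By Lemma 1, fewer than $D$ of them are aborted. Hence run $J$ is aborted with probability at most $\delta$.

Now condition on $J$ and on the history before run $J$. This fixes the anchors $C$. Call a state of $M$ *bad* if it is uncovered, or if it is covered and satisfies (4) with guidance $g_M$. For the analysis only, define

$$\tilde\psi(s)=\begin{cases}\psi_C(s)&\text{if }s\text{ is not bad},\\(0_D,\ g_M(s))&\text{if }s\text{ is bad}.\end{cases}$$

Let $W$ have $g_M(c_1),\dots,g_M(c_\ell)$ as its first columns, then $D-\ell$ zero columns, and then the $K\times K$ identity. Its entries lie in $[-1,1]$, and $\|g_M(s)-W\tilde\psi(s)\|_\infty\le\eta$ at every state. So a run of $\mathsf L$ with the fixed map $\tilde\psi$ has expected return at least $v_M^*-\varepsilon$.

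Couple that run with run $J$ by using the same randomness. They coincide until the features of a bad state are requested. At that point, run $J$ either is aborted or meets a mismatch. Returns lie in $[0,1]$, so averaging over the conditioning gives the claim. ∎

*Proof of Theorem 1.* Suppose that task $i$ has a mismatch at $s$. Then some coordinate of $g_{M_i}$ violates the inequality in (3), so it is not popular on $C\cup\{s\}$. The maps that fit $g_{M_i}$ on this set therefore have $p_i$-mass less than $\alpha$. Doubling their weights multiplies the total weight by at most $1+\alpha$.

Fix $\phi$, and let $m_\phi$ count the source tasks that $\phi$ realizes and that have a mismatch. The weight of $\phi$ doubles in each of them. Hence $2^{m_\phi}\le|\Phi|(1+\alpha)^N$, and with $\alpha=\delta/2$,

$$m_\phi\le\log_2|\Phi|+\delta N.\tag{8}$$

Apply Lemma 3 to each $M_i\in\mathcal G_\phi$, conditionally on $M_i$ and the earlier history. Summing and using (8) gives (5).

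If the tasks are independent and identically distributed, then $p_i$ is independent of $M_i$. So $(p_I,M)$ has the same law as $(p_I,M_I)$. The left side of (6) thus equals the left side of (5) divided by $N$, which proves (6).

Finally, suppose that $\phi$ realizes every task, and use $\alpha=1/2$ with deletion. Each $p_i$ is uniform on the surviving maps. A mismatch deletes more than half of them and never deletes $\phi$. Hence $m_\phi\le\log_2|\Phi|$, and the rest of the proof is unchanged. ∎

## Appendix B: Proofs of Corollary 1 and Proposition 1

We use two published results. Both algorithms read features only at states they have encountered.

- **Optimistic constraint propagation** (Wen and Van Roy, 2013). Suppose that transitions and rewards are deterministic and $Q^*$ lies in a given $m'$-dimensional linear space. Then at most $m'$ episodes are suboptimal.
- **TensorPlan** (Weisz et al., 2021b, 2022). Suppose that $V^*$ is linear, or that transitions are deterministic and $Q^*$ is linear. Let the features lie in the unit ball of $\mathbb R^{m'}$, the parameter have norm at most $B$, and the rewards lie in $[0,1]$. With resets to visited states, there is an $\varepsilon'$-optimal planner that makes $\mathrm{poly}((m'H/\varepsilon')^A,B)$ simulator calls per step in expectation.

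*Proof of Corollary 1.* Put $\delta=\varepsilon/6$ and $m=D+K$. By Theorem 1, it suffices to give a $(0,\varepsilon/2)$-correct base learner with the stated polynomial budget.

If (1) holds for $Q^*$ with $\eta=0$, then $Q^*(s,a)$ is linear in $\psi(s)\otimes e_a/\sqrt m$, with parameter norm at most $m\sqrt A$. If it holds for $V^*$, then $V^*(s)$ is linear in $\psi(s)/\sqrt m$, with parameter norm at most $m$.

For (a), run optimistic constraint propagation. Use a uniformly chosen one of its first $\lceil2mA/\varepsilon\rceil$ episodes as the test episode.

For (b) and (c), run TensorPlan with $\varepsilon'=\varepsilon/4$. Stop planning if its total cost exceeds $4/\varepsilon$ times the bound on its expected cost. By Markov's inequality, this adds at most $\varepsilon/4$ to the loss.

In (b), a reset can be simulated by replaying at most $H$ actions. The test episode can be planned in full before it is played, so no resets are needed. In all three cases, if the algorithm is undefined on the features it receives, it stops and plays arbitrarily. ∎

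*Proof of Proposition 1.* Replace (3) by the following rule. When a run first requests $s$, draw $r$ independent random groups. For each group, test by linear programming whether $\boldsymbol\phi(s)=\sum_jw_j\boldsymbol\phi(c_j)$ has a solution $w\in[-1,1]^\ell$. Use the first solution found as $w_C(s)$ for the rest of the run. If there is none, declare $s$ uncovered. If the list reaches $D$ anchors, abort all remaining runs.

Call a request *unlucky* in either of two cases:

1. The state is declared uncovered, although a random group has a solution with probability more than $1/2$.
2. The maps that fit $g_M$ on $C\cup\{s\}$ have mass at least $\alpha$, but some drawn group contains none of them.

Given the past, a request is unlucky with probability at most $2^{-r}+re^{-\alpha k}$. So with probability at least $1-\delta$, none of the at most $U$ requests in a task is unlucky.

On that event, Lemma 2 shows that fewer than $D$ anchors are added. Also, by the calculation in (7), a mismatch can then occur only when the fitting maps have mass less than $\alpha$.

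The probability that run $J$ is aborted is now at most $2\delta$. The coupling in Lemma 3 still applies, since the groups for all states can be regarded as drawn before the run starts. A task with an unlucky request at most doubles the total weight, so $\mathbb E\,m_\phi\le\log_2|\Phi|+2\delta N$. This gives (6) with $5\delta$.

The target task uses at most $Urk$ independent draws from $p_I$. They can be made in advance and consumed in order. ∎

## Appendix C: Proof of Proposition 2

For $i\in\{1,\dots,q\}$ and $x\in\{0,1\}^H$, let task $(i,x)$ pay 1 if the action sequence is $x$ and 0 otherwise. A state consists of $i$ and the actions taken so far. Index $\Phi$ by tuples $(x_1,\dots,x_q)$. On a state of type $i$, the corresponding map outputs the two optimal Q-values of task $(i,x_i)$. Add one more task, on separate states, with zero rewards and zero features. Draw the true tuple uniformly. It suffices to bound the loss on average over this draw.

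For the first statement, let every task be $(1,x_1)$. Each terminal transition tests one candidate for $x_1$. The agent tests at most $2^{H-2}$ candidates, so its test episode is rewarded with probability at most $1/4$.

For the second statement, draw $(i,x_i)$ with uniform $i$ with probability $8\varepsilon$, and draw the zero task otherwise. Since $N\le q/(16\varepsilon)$, a given type occurs among the sources with probability at most $8\varepsilon N/q\le1/2$. So with probability at least $4\varepsilon$, the target is a task $(i,x_i)$ of an unseen type. Its string $x_i$ is then uniform given the source tasks, and the conditional expected loss is at least $3/4$. ∎

## Appendix D: Proof of Theorem 2

We prescribe the action gaps as low-degree polynomials in $x$, and define the rewards to match them. Along a typical path, the dependence on $x$ will cancel up to $2^{-n}$.

**Tasks from gaps.** States are the nodes of a binary tree of depth $H$. Each internal node $s$ receives a function $\Delta_s$ on $\{\pm1\}^n$, determined by the actions leading to $s$. Define the *cost* of action $a\in\{0,1\}$ at $s$ to be

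$$\max\{\Delta_s(x),0\}-a\,\Delta_s(x).$$

Both costs are nonnegative and one of them is zero. Let $L(\mathbf a,x)$ be the total cost of a complete path $\mathbf a$. We will show that $L\le11$. Task $M_x$ gives a single terminal reward, which is Bernoulli with mean $1-L(\mathbf a,x)/11$.

Every node has a continuation of zero cost. Therefore $v^*_{M_x}=1$ and

$$Q^*(s,1)-Q^*(s,0)=\Delta_s(x)/11.\tag{9}$$

**Guessing blocks.** Write $[y,x]=\langle y,x\rangle/n$. Let $F(y,x)$ be a function on pairs of sign vectors such that replacing any $y_j$ by $x_j$ does not decrease $F$. A *guessing block* for $F$ has $n$ steps. At step $j$, action 1 sets $y_j=1$, action 0 sets $y_j=-1$, and

$$\Delta_s(x)=F\big((y_{<j},1,x_{>j}),x\big)-F\big((y_{<j},-1,x_{>j}),x\big).$$

The cost of this step is $F((y_{<j},x_{\ge j}),x)-F((y_{\le j},x_{>j}),x)$. These costs telescope, so the block costs

$$F(x,x)-F(y,x).\tag{10}$$

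**A convex function as a sum of hinges.** Let $h(z)=((1+z)/2)^8$. It is increasing and convex on $[-1,1]$, with $h(-1)=0$ and $h(1)=1$. The correlation $[y,x]$ lies on the grid $z_j=-1+2j/n$, and $z_{3n/5}=1/5$.

Interpolate $h$ linearly between the grid points in $[-1,1/5]$. Let $\mu_0$ be the first slope. For $0<j<3n/5$, let $\mu_j$ be the increase in slope at $z_j$. Put $\mu_j=0$ for $3n/5\le j<n$. Then all $\mu_j\ge0$, and

$$h(z)=\sum_{j=0}^{n-1}\mu_j(z-z_j)_+\ \text{ at grid points }z\le\tfrac15,\qquad\sum_j\mu_j\le h'(\tfrac15)=4(\tfrac35)^7<\tfrac18.\tag{11}$$

**The tree.** An episode begins with a guessing block for $F(y,x)=[y,x]$. Call the resulting guess $w_0$. The cost is $1-[w_0,x]\le2$.

Rounds $i=0,\dots,n-1$ follow. In round $i$, put $\lambda=2^{-i}$ and $P(x)=\lambda(1+[w_i,x])\in[0,2\lambda]$. The round consists of three blocks of $n$ steps.

*First block.* This is a guessing block for $F(y,x)=P(x)\,h([y,x])$, which has the required monotonicity. Call the resulting guess $y$. By (10), the cost is

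$$P(x)-P(x)\,h([y,x])\le2\lambda.\tag{12}$$

*Second block.* At step $j=0,\dots,n-1$, set $\Delta_s(x)=\mu_jP(x)([y,x]-z_j)$, and let $b_j$ be the action taken. Define

$$u_i(x)=P(x)\sum_jb_j\mu_j\big([y,x]-z_j\big).$$

The cost of the block is

$$P(x)\sum_j\mu_j\big([y,x]-z_j\big)_+-u_i(x).\tag{13}$$

Step $j$ costs at most $|\Delta_s(x)|\le4\lambda\mu_j$, so the block costs at most $\lambda/2$.

The sum in the definition of $u_i$ has absolute value at most $1/4$, so $|u_i|\le\lambda/2$. Flipping one coordinate of the argument changes that sum by at most $1/(4n)$, and changes $P$ by $2\lambda/n$. It therefore changes $u_i$ by at most

$$\frac{2\lambda}{n}\cdot\frac14+2\lambda\cdot\frac1{4n}=\frac\lambda n.$$

*Third block.* This is a guessing block for $F(v,x)=u_i(v)+\frac\lambda2[v,x]$. Correcting one coordinate of $v$ raises the second term by $\lambda/n$, so $F$ has the required monotonicity. Call the resulting guess $w_{i+1}$. The cost is

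$$u_i(x)-u_i(w_{i+1})+\tfrac\lambda2\big(1-[w_{i+1},x]\big)\le2\lambda.\tag{14}$$

The horizon is $n+3n^2$. For all paths and all $x$, we have $L\le2+\frac92\sum_i2^{-i}\le11$.

**Linearity.** On the cube, $[(y_{\le j},x_{>j}),x]$ is affine in $x$, because $x_l^2=1$. Hence $\Delta_s$ has degree at most 9 in the first block of each round, and degree at most 2 elsewhere.

Expand $\Delta_s$ in the multilinear monomials of degree at most 9, of which there are at most $n^9$. The coefficients are at most 11 in absolute value, since $|\Delta_s|\le11$ on the cube. Over the whole tree, they are rationals with a common denominator of size $2^{O(n)}$. Let $\phi(s)$ be the coefficient vector multiplied by this denominator. It does not depend on $x$. By (9), the action gap in $M_x$ is linear in $\phi(s)$, with a head proportional to the vector of monomials of $x$. This proves the first statement.

**Cancellation.** Call a path *typical for $x$* if, in every round, the guess $y$ from the first block has $[y,x]\le1/5$. On such a path, (11) lets us add (12), (13) and (14). The cost of round $i$ is

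$$\tfrac32\,2^{-i}-u_i(w_{i+1})+2^{-i}[w_i,x]-2^{-i-1}[w_{i+1},x].$$

The terms involving $x$ telescope with one another and with the initial cost $1-[w_0,x]$. This gives

$$L(\mathbf a,x)=c(\mathbf a)-2^{-n}[w_n,x],\qquad c(\mathbf a)=1+\sum_{i=0}^{n-1}\big(\tfrac32\,2^{-i}-u_i(w_{i+1})\big).\tag{15}$$

The number $c(\mathbf a)$ depends only on the actions. Since $|u_i|\le2^{-i-1}$, it lies in $[3-2^{1-n},5]$. In particular, every typical path has $L\ge2$.

**Indistinguishability.** Let $M_0$ be the task on the same tree whose terminal reward is Bernoulli with mean $1-c(\mathbf a)/11$. Take an agent that uses at most $T$ transitions. Couple its runs in $M_0$ and $M_x$ by using the same internal randomness and the same uniform variables to generate rewards.

The run in $M_0$ is independent of $x$ and reaches at most $T$ leaves, including that of the test episode. By Hoeffding's inequality and a union bound over rounds, each of these paths is atypical for a uniform $x$ with probability at most $ne^{-n/50}$. On a typical path, (15) shows that the coupled rewards differ with probability at most $2^{-n}$.

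Thus the two runs agree and the test path is typical with probability at least

$$1-T\big(ne^{-n/50}+2^{-n}\big)\ge1-2Tne^{-n/50}.$$

For $T\le e^{n/50}/(4n)$, this is at least $1/2$. The test path then has $L\ge2$, and $L\ge0$ always. The expected loss is therefore $\mathbb E[L]/11\ge1/11$. ∎
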